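# SPSA with Small Fixed Gains Has Worst-Case Measurement Exponent 5/2 on Barren Plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a barren plateau (BP), the gradient energy $\mathcal G$ of a variational quantum eigensolver, defined as the mean squared gradient norm at random parameters, is exponentially small in the number of qubits. Qin showed that Simultaneous Perturbation Stochastic Approximation (SPSA) with fixed gains reaches a fixed fraction of $\mathcal G$ using $\mathcal G^{-2}$ iterations and $\mathcal G^{-5/2}$ shots, up to polynomial factors, and asked whether these bounds are tight. We prove that the measurement exponent is tight. We construct a polynomial-size BP circuit with $N$ independent Pauli rotations on which, with high probability, randomly initialized SPSA produces no iterate with squared gradient norm below $\mathcal G/5$ within $(N^2\mathcal G)^{-5/2}$ shots. This holds for every fixed step size $\mu\le1$, perturbation radius $c\le1$ and shot count $M$ with $\mu/(c\sqrt M)\le1/N$, even if they are tuned to the circuit. For the same class of gains, the optimal worst-case iteration exponent is $1$. For Pauli-rotation circuits we also lower the shot exponent of a single gradient estimate from $3/2$ to $1$. On our circuit, parameter-shift stochastic gradient descent needs exponentially fewer shots than SPSA with any such gains.

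## I. Introduction

The variational quantum eigensolver (VQE) [1] minimizes an energy over a parameterized circuit using finitely many measurements. On a barren plateau [2, 3], the gradient energy $\mathcal G$ decays exponentially with the number of qubits. Exponential precision is then needed to resolve cost differences at typical points, for gradient-free optimizers as well [4], and training with polynomially many shots resembles a random walk [5]. These results concern the cost of obtaining a signal. They do not determine the cost of a complete optimization run.

Upper bounds on that cost are known for SPSA [6], which uses two energy evaluations per iteration. Kungurtsev et al. [7] gave iteration bounds under noisy evaluations. Qin [8] tied the noise to the shot budget and measured stationarity relative to $\mathcal G$. Up to polynomial factors, that work obtains three sufficient budgets: $\mathcal G^{-3/2}$ shots for one reliable gradient estimate, $\mathcal G^{-2}$ iterations, and $\mathcal G^{-5/2}$ shots in total. Its gains are constant within a run, and it leaves matching lower bounds open.

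Existing lower bounds do not close this gap. Drori and Shamir [9] proved that the standard rate of stochastic gradient descent (SGD) is tight, and oracle bounds are known for stochastic higher-order and zeroth-order methods [10, 11]. These have exponent at most $2$ in the inverse squared gradient norm. They concern general smooth functions, with a target accuracy that is not tied to the gradient energy. Harrow and Napp [12] proved measurement lower bounds for variational algorithms near an optimum, outside the BP regime. This leaves the following question: *is there a barren plateau on which SPSA, randomly initialized and with its fixed gains tuned as well as possible, needs $\mathcal G^{-5/2}$ shots?*

There is reason to doubt it. Part of the exponent pays for finite-difference bias, and we first show that this payment is unnecessary at typical points of a Pauli-rotation circuit. Nevertheless, our main theorem answers the question affirmatively for all small fixed gains, as specified in (2) below. In our example, the plateau leads the trajectory into an exponentially long narrow gorge, where the bias is no longer suppressed. For these circuits and gains, the sharp worst-case exponents of $1/\mathcal G$ are as follows.

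| Resource | Ref. [8] | Sharp exponent |
|---|---|---|
| Shots for one gradient estimate | $3/2$ | $1$ |
| Iterations | $2$ | $1$ |
| Total shots | $5/2$ | $5/2$ |

The two improved upper bounds are short calculations. The main contribution is the example that gives the lower bounds in the last two rows.

Several ingredients come from earlier work. Ohzeki [13] describes the SPSA mean as a spectral filter, and Teo [14] showed that large finite-difference steps can be advantageous for random circuits. Product cost functions with narrow gorges appear in [15]. Our long valley is a trigonometric relative of Nesterov's Chebyshev–Rosenbrock function [16]. Du et al. [17] obtained exponentially slow gradient descent from random starts through a different mechanism, a chain of saddles. Our proof also uses the pseudo-trajectory method of stochastic approximation [18].

## II. The SPSA Algorithm: Statistical Properties and Convergence Lower Bound

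Let $f(\theta)=\langle0|U^\dagger(\theta)HU(\theta)|0\rangle$, where $H=\sum_{j=1}^Lw_jP_j$ is a sum of Pauli operators on $n$ qubits with $\|w\|_1=1$. Throughout, $U$ is a *Pauli-rotation circuit*: it consists of fixed gates and $N$ rotations $e^{-i\theta_\ell Q_\ell/2}$, each with its own parameter and a Pauli operator $Q_\ell$. Let $\Theta$ be the uniform distribution on $[-\pi,\pi]^N$, and define

$$\mathcal G=\mathbb E_\Theta\|\nabla f\|^2,\qquad b_\ell=\mathbb E_\Theta(\partial_\ell f)^2 .$$

A family of circuits has a BP if every $b_\ell$ is exponentially small in $n$.

SPSA draws a uniform sign vector $\Delta\in\{\pm1\}^N$ at each iteration and updates

$$\theta_{k+1}=\theta_k-\mu\hat g,\qquad \hat g=\frac{\hat f(\theta_k+c\Delta)-\hat f(\theta_k-c\Delta)}{2c}\,\Delta. \tag{1}$$

Each $\hat f$ is a sample mean using $M$ independent shots per Pauli term, so $T$ iterations cost $2LMT$ shots. We write

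$$\hat g=(D_\Delta+\xi)\Delta,\qquad D_\Delta=\frac{f(\theta+c\Delta)-f(\theta-c\Delta)}{2c},\qquad \tau=\frac{\mu}{c^2M},$$

where $\xi$ is the shot noise. We call fixed gains $(\mu,c,M)$ *admissible* if

$$0<\mu\le1,\qquad 0<c\le1,\qquad \sqrt{\mu\tau}=\frac{\mu}{c\sqrt M}\le\frac1N. \tag{2}$$

The last condition bounds the random displacement that shot noise causes in one step. Exact evaluation, $M=\infty$, is allowed.

The guarantee of Ref. [8] follows from the bound

$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(\theta_k)\|^2\le\frac8{\mu T}+4N^2\tau+72N^7c^4, \tag{3}$$

which holds for every $\theta_0$ when $\mu\le1/(4(3N^2+N))$ [8, Lemma 2 and the proof of Lemma 5]. Every choice of gains for which (3) improves on the trivial bound $\|\nabla f\|^2\le N$ is admissible.

### A. Statistical Properties

The objective has a Fourier expansion $f=\sum_\nu f_\nu e^{i\nu\cdot\theta}$ over $\nu\in\{-1,0,1\}^N$. Write $|\nu|$ for the number of nonzero entries of $\nu$. We use the following form of the filtering identity (compare [13]).

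**Proposition 1.** *Let $0<c\le1$, $\rho=\cos c$ and $\omega=(\tan c)/c$. For every Pauli-rotation circuit,*

$$\mathbb E[\hat g]=\nabla F,\qquad F=\omega\sum_\nu\rho^{|\nu|}f_\nu e^{i\nu\cdot\theta}.$$

Following [8], define the signal-to-noise ratio by $\mathrm{SNR}_\ell=b_\ell/\mathbb E_\Theta\mathbb E(\hat g_\ell-\partial_\ell f)^2$.

**Theorem 1.** *For every Pauli-rotation circuit and $0<c\le N^{-1/2}$,*

$$\mathbb E_\Theta(\mathbb E\hat g_\ell-\partial_\ell f)^2\le\Big(\frac{Nc^2}2\Big)^2b_\ell,\qquad \frac{b_\ell}{\mathcal G+\|w\|_2^2/(2c^2M)}\le\mathrm{SNR}_\ell\le\frac{2c^2Mb_\ell}{\bar v},$$

*where $\bar v=\mathbb E_\Theta\sum_jw_j^2(1-\langle P_j\rangle^2)$ is assumed positive.*

Both proofs are in Appendix A. Suppose that $\mathcal G=Nb_\ell$, as in [8, Corollary 1]. Then $c=N^{-1/2}$ and $M\ge\|w\|_2^2/(2b_\ell)$ give $\mathrm{SNR}_\ell\ge1/(2N)$. Conversely, this level requires $M\ge\bar v/(4b_\ell)$ for every $c\le N^{-1/2}$. Thus, at random parameters, the radius need not shrink as the landscape flattens.

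### B. Convergence Lower Bound

Theorem 1 averages over $\Theta$, whereas an optimizer can move to atypical parameters. Our main result shows that this can cost the full budget of Ref. [8].

**Theorem 2.** *For every sufficiently large integer $m$, there is a Pauli-rotation circuit with $n=\Theta(m)$ qubits, $\mathrm{poly}(m)$ gates and parameters, Hamiltonian $H=Z_1$, and gradient energy $2^{-m}/\mathrm{poly}(m)\le\mathcal G\le2^{-m}$, with the following property. Run SPSA with any admissible fixed gains from $\theta_0\sim\Theta$. If*

$$T\le(N^2\mathcal G)^{-1}\qquad\text{or}\qquad 2MT\le(N^2\mathcal G)^{-5/2},$$

*then, with probability $1-O(1/m)$,*

$$\min_{0\le k\le T}\|\nabla f(\theta_k)\|^2\ge\mathcal G/5 .$$

The circuit is described in Section III, and the proof is in Appendix C. The circuit does not depend on the gains. Since the conclusion holds for all iterates simultaneously, it applies to every rule for selecting an iterate, even one that knows the true gradients.

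**Corollary 1.** *Let $0<\alpha\le1/10$ and $0<\alpha\mathcal G\le1$. Consider the task of returning an iterate with $\mathbb E\|\nabla f\|^2\le\alpha\mathcal G$, starting from $\theta_0\sim\Theta$.*

1. *On every Pauli-rotation circuit, SPSA with suitable admissible fixed gains succeeds using $O(N^2/(\alpha\mathcal G))$ iterations and, simultaneously, $O(LN^{11/2}(\alpha\mathcal G)^{-5/2})$ shots.*
2. *On the circuits of Theorem 2, no admissible fixed gains lower either exponent of $1/\mathcal G$.*
3. *On every Pauli-rotation circuit, parameter-shift SGD with a fixed step size succeeds using $O(LN^3(\alpha\mathcal G)^{-2})$ shots. For fixed $\alpha$, on the circuits of Theorem 2, it therefore uses a factor $2^{\Omega(n)}$ fewer shots than SPSA with any admissible fixed gains.*

The proof is in Appendix D. The upper bound in part 3 is the standard SGD guarantee [19] applied to the parameter-shift rule [20].

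## III. The Hard Landscape

Set

$$\varepsilon=2^{-m/2},\qquad d=m^3,\qquad\delta=m^{-a},\qquad\gamma=m^{-a'},$$

where $a$ is a sufficiently large absolute integer and $a'$ is a sufficiently large multiple of $a$. Let $v=(1,1,2,3,5,\dots)\in\mathbb R^r$ list the first $r$ Fibonacci numbers. Increasing $r$ by one multiplies $\|v\|$ by at most two, so we can choose $r=O(m)$ such that

$$s:=1/\|v\|\in[\varepsilon\gamma^{-2},\,2\varepsilon\gamma^{-2}].$$

The parameters form four blocks:

$$\phi\in\mathbb R^m,\qquad\psi\in\mathbb R^r,\qquad y=(y_0,\dots,y_d),\qquad\chi\in\mathbb R^{\gamma^{-3}}.$$

Write $x=(\psi,y)$. Let $u=Jx$ be the list of $r+d$ linear forms consisting of

$$u_j=\psi_{j+1}-\psi_j-\psi_{j-1}\quad(1\le j<r,\ \psi_0:=0),$$

followed by $y_0,\dots,y_d$. The kernel of $J$ is spanned by $v$, padded with zeros. Define

$$\Pi(\phi)=\prod_{i=1}^m\frac{2+\cos\phi_i}3,\qquad B(x)=2(r+d)+\sum_j\cos u_j+\delta\big[\sin\psi_1+\sin y_0\,(1-\cos u_1)\big],$$

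$$f=-\gamma\,\Pi(\phi)B(x)-\gamma\varepsilon\Big[\sum_j\cos x_j+m^{-2}\sum_i\cos\phi_i+\gamma\sum_i\cos\chi_i\Big]. \tag{4}$$

**Proposition 2.** *For large $m$, the function (4) equals $\langle Z_1\rangle$ for a Pauli-rotation circuit with $\Theta(m)$ qubits and $\mathrm{poly}(m)$ one- and two-qubit gates. Moreover, $|f|\le1/2$ and $\gamma\varepsilon^2/2\le\mathcal G\le(1/2+o(1))\gamma\varepsilon^2$.*

The proof is in Appendix B. We now explain informally why this landscape is hard, suppressing polynomial factors.

At a random point, the second part of (4) dominates. It brings $x$ to zero, and then brings $\phi$ to zero, which switches on $B$. The many weakly driven angles $\chi$ keep $\|\nabla f\|^2$ comparable to $\mathcal G$ until this has happened.

The trajectory is then confined to the gorge $\phi\approx0$, $u\approx0$. Here the Fibonacci relations act as a gear train: changing $\psi_1$ by one radian requires travelling a distance $1/s$ down a slope of order $s\approx\sqrt{\mathcal G}$. Reaching a stationary point therefore imposes three requirements.

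- Traversing the gorge requires $\mu T\gtrsim\mathcal G^{-1}$.
- Keeping the shot-noise fluctuations of $y_1,\dots,y_d$ small requires $\tau\lesssim\mathcal G$.
- The filter in Proposition 1 damps $\sin y_0$ and $\sin y_0\cos u_1$ unequally, which displaces $y_0$ by order $c^2$. This requires $c^2\lesssim\mathcal G^{1/2}$.

Since $MT=\mu T/(\tau c^2)$, these requirements multiply to $\mathcal G^{-5/2}$.

## IV. Conclusion

For SPSA with admissible fixed gains on Pauli-rotation circuits, relative first-order stationarity has worst-case iteration exponent $1$ and measurement exponent $5/2$. Both are attained on a single family of BP circuits with uniformly random initialization. The quality of a gradient estimate at typical parameters, which has shot exponent $1$, therefore does not determine the cost of a run.

The lower bound is specific to the iteration (1). It does not cover time-varying gains, momentum, averages of iterates, or gains outside (2). Our circuit has a BP in the usual sense of exponentially small gradient variance, but it is engineered and is not claimed to form a unitary design. Whether common ansätze contain gorges of this kind remains open.

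## Appendix A: Proofs of Proposition 1 and Theorem 1

The shot noise has conditional mean zero. By the symmetry $\Delta\mapsto-\Delta$, we have $\mathbb E\hat g_\ell=c^{-1}\mathbb E[\Delta_\ell f(\theta+c\Delta)]$. Independence of the signs gives

$$\mathbb E[\Delta_\ell e^{ic\nu\cdot\Delta}]=i\nu_\ell\sin c\;\rho^{|\nu|-1},$$

which proves Proposition 1.

Consequently, each Fourier coefficient of $\partial_\ell F$ is that of $\partial_\ell f$ multiplied by

$$\frac{\sin c}{c}\rho^{|\nu|-1}\in[1-Nc^2/2,\,1].$$

Parseval's identity gives the bias bound. For $c^2\le1/N$, it also gives $\mathbb E_\Theta[\partial_\ell F\,\partial_\ell f]\ge b_\ell/2$. Moreover,

$$\mathbb E_\Theta\mathbb ED_\Delta^2=\sum_\nu|f_\nu|^2\,\frac{\mathbb E\sin^2(c\nu\cdot\Delta)}{c^2}\le\sum_\nu|\nu||f_\nu|^2=\mathcal G .$$

Translation invariance of $\Theta$ yields $\mathbb E_\Theta\mathbb E\xi^2=\bar v/(2c^2M)$, with $\bar v\le\|w\|_2^2$. The lower bound on the SNR now follows from

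$$\mathbb E(\hat g_\ell-\partial_\ell f)^2=\mathbb ED_\Delta^2+\mathbb E\xi^2-2\,\partial_\ell F\,\partial_\ell f+(\partial_\ell f)^2.$$

The upper bound follows because this mean squared error is at least $\mathbb E\xi^2$. ∎

## Appendix B: Proof of Proposition 2

**The circuit.** Expanding $B$ gives

$$f=\sum_jp_j\,\Pi(\phi)^{e_j}\cos\big(\nu_j\cdot(x,\chi)+\beta_j\big),$$

with polynomially many terms, $p_j\ge0$, $e_j\in\{0,1\}$, and all entries of $\nu_j$ in $\{-1,0,1\}$. We have $\sum_jp_j=O(\gamma m^3+\varepsilon/\gamma)\le1/2$, so $|f|\le1/2$. Add a vanishing term, with $\nu_j=0$ and $\beta_j=\pi/2$, to make $\sum_jp_j=1$.

Prepare an index register in $\sum_j\sqrt{p_j}|j\rangle$ and a qubit $b$ in $|+\rangle$. For each coordinate $\ell$ of $(x,\chi)$, compute into a work qubit the bit $b$, $1-b$ or $0$, according as $(\nu_j)_\ell$ is $1$, $-1$ or $0$. Apply the $Z$ rotation with that parameter to the work qubit, and uncompute. Then apply the phase $e^{i\beta_jb}$ and a Hadamard gate on $b$. Conditional on $j$, the expectation of $(-1)^b$ is the $j$th cosine.

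For each $i\le m$, prepare one qubit in $e^{-i\phi_iY/2}|0\rangle$ and another that reads $1$ with probability $2/3$. The probability that none of these pairs reads $11$ is $\Pi(\phi)$.

Finally, reversibly compute the following bit into a fresh output qubit, labelled $1$. The bit is $b$ if $e_j=0$ or if no pair reads $11$. Otherwise it is the value of an additional $|+\rangle$ qubit. Then $\langle Z_1\rangle=f$. Each parameter is used once, and the index register has $O(\log m)$ qubits, so the resource bounds follow.

**The gradient energy.** The block $\chi$ contributes exactly $\gamma^4\varepsilon^2\cdot\gamma^{-3}/2=\gamma\varepsilon^2/2$. Since $|\partial_i\Pi|\le\Pi$ and $\mathbb E_\Theta\Pi^2=2^{-m}=\varepsilon^2$, the other blocks contribute $O(m^7\gamma^2\varepsilon^2)=o(\gamma\varepsilon^2)$. ∎

## Appendix C: Proof of Theorem 2

We begin with conventions and preliminary estimates. The symbol $K$ denotes a factor bounded by $m^C$, where $C$ is absolute and independent of $a$ and $a'$. It may change between occurrences. Our choice of $a$ and $a'$ ensures

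$$K\delta=o(1),\qquad K\gamma^{1/4}=o(\delta).$$

Exponentially small quantities are smaller than every fixed power of $\gamma$. Angles start in $[-\pi,\pi]$ and are not reduced modulo $2\pi$. We apply Lemmas 1 and 2 of Appendix E polynomially many times. Together with the other exceptional events below, they fail with total probability $O(1/m)$.

Since $N\ge\gamma^{-3}$, we have $N^2\mathcal G\ge ms^2$. The hypothesis of the theorem therefore implies

$$T\le t_1:=\frac1{ms^2}\qquad\text{or}\qquad MT\le s^{-5}. \tag{C1}$$

In either case $T\le2^{3m}$.

By Proposition 1,

$$F=-\gamma\omega\,\Pi_\rho B_\rho-\gamma\omega\rho\,\varepsilon\Big[\sum\cos x_j+m^{-2}\sum\cos\phi_i+\gamma\sum\cos\chi_i\Big],$$

where $\Pi_\rho=\prod_i(2+\rho\cos\phi_i)/3$ and

$$B_\rho=2(r+d)+\sum_j\rho_j\cos u_j+\delta\rho\big[\sin\psi_1+\sin y_0\,(1-\rho^2\cos u_1)\big].$$

Here $1/2\le\rho\le1$, $1\le\omega\le2$, $\omega\rho\le1$, and $\rho_j\in\{\rho,\rho^2,\rho^3\}$. Both $\log\Pi$ and $\log\Pi_\rho$ are $1$-Lipschitz in the $\ell_1$ norm. Put

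$$\pi_0=\Pi_\rho(0)=\max\Pi_\rho\ge(5/6)^m.$$

Then $\varepsilon/\pi_0$ is exponentially small.

For the Fibonacci forms, $JJ^\top$ has diagonal $2,3,3,\dots$, and its only nonzero off-diagonal entries are $-1$ at distance two. Its remaining block is the identity. Gershgorin's theorem gives

$$JJ^\top\succeq I. \tag{C2}$$

We also have

$$|D_\Delta|\le K\gamma,\qquad\mathbb E_\Delta D_\Delta^2\le K\gamma^2(\Pi_\rho+\varepsilon). \tag{C3}$$

Indeed, the second part of (4) contributes $O(\varepsilon/\gamma)$ to $D_\Delta$, and the square of this is at most $\gamma^2\varepsilon$. For the first part, note that $\mathbb E_\Delta\Pi(\phi+c\Delta)=\Pi_\rho(\phi)$. If $c\le1/m$, then $\Pi\le e^2\Pi_\rho(\phi)$ along the perturbation segment, so this part contributes at most $K\gamma\Pi_\rho$. If $c>1/m$, it contributes at most $K\gamma[\Pi(\phi+c\Delta)+\Pi(\phi-c\Delta)]$, and we use $\Pi^2\le\Pi\le1$.

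**Step 1: The plateau.**

Let $S$ be the average of $\sin^2\chi_i$, so that $\|\nabla f\|^2\ge\gamma\varepsilon^2S$. Initially $S>1/4$, except with exponentially small probability. Apply Lemma 2(i) with $\vartheta=1/4$ and $\kappa=\gamma^2\varepsilon$. Its step condition follows from (2) and (C3).

We obtain $S_k\ge1/8$, and hence $\|\nabla f(\theta_k)\|^2\ge\mathcal G/5$, whenever

$$\tau\ge8\gamma^2\varepsilon\qquad\text{or}\qquad\mu k\le t_0:=\frac1{8\gamma^2\varepsilon}.$$

For the rest of the proof, assume $\tau<8\gamma^2\varepsilon$ and $\mu T>t_0$. Note that $t_0/t_1$ is exponentially small.

**Step 2: Reduction to a perturbed differential equation.**

Write $z=(\phi,x)$, and define

$$\lambda=\gamma\omega(\Pi_\rho+\varepsilon),\qquad q=\frac{\Pi_\rho}{\Pi_\rho+\varepsilon},\qquad V=-\frac{\nabla_zF}{\lambda},\qquad\sigma_k=\sum_{l<k}\mu\lambda(z_l).$$

The field $V$ is bounded by $K$ and is $K$-Lipschitz. Its components are

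$$V_x=q\nabla B_\rho-(1-q)\rho\sin x,\qquad V_{\phi_i}=-k_i(z)\sin\phi_i,\qquad\frac1{2m^2}\le k_i(z)\le Kq+\frac1{m^2}. \tag{C4}$$

Decompose $z_k=z_0+\sum_{l<k}\mu\lambda(z_l)V(z_l)+\mathcal M_k$, where $\mathcal M$ is a martingale. By (C3) and the bound on $\tau$,

$$\mu^2\mathbb E_\Delta D_\Delta^2+\mu\tau\le K\gamma\mu\lambda.$$

Apply Lemma 1 and (E2) to $\pm10m\gamma^{-1/2}$ times each coordinate increment. This gives, for all $j,k\le T$,

$$\|\mathcal M_k-\mathcal M_j\|_\infty\le\eta_0(1+|\sigma_k-\sigma_j|),\qquad\eta_0=K\gamma^{1/2}.$$

Define $\widetilde{\mathcal M}(\sigma)=\min_j\{\mathcal M_j+\eta_0|\sigma-\sigma_j|\}$ coordinatewise. Each coordinate is $\eta_0$-Lipschitz and, at $\sigma_k$, lies within $\eta_0$ of the corresponding coordinate of $\mathcal M_k$. Add $\widetilde{\mathcal M}$ to the linear interpolation of $z_k-\mathcal M_k$. Since $\sigma_{k+1}-\sigma_k\le4\gamma$, the resulting Lipschitz curve satisfies

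$$\|z(\sigma_k)-z_k\|\le\eta,\qquad\|z'(\sigma)-V(z(\sigma))\|\le\eta\ \text{ a.e.},\qquad\eta:=\gamma^{1/3}. \tag{C5}$$

**Step 3: Capture by the gorge.**

With probability $1-O(1/m)$, every coordinate of $z_0$ is at least $m^{-4}$ away from $\pm\pi$, and $\Pi_\rho(\phi_0)\le m(2/3)^m$. These follow from a union bound and Markov's inequality, respectively.

By (C4) and (C5), $\phi_i'=-k_i\sin\phi_i+O(\eta)$ with $k_i\ge1/(2m^2)$. At distance $m^{-4}/2$ from $\pm\pi$, the drift dominates the error. Thus $|\phi_i|$ falls to $O(m^2\eta)$ within time $O(m^2\log m)$ and stays there. In particular, for $\sigma\ge m^3$ we have $\|\phi\|\le K\eta$, and $1-q$ is exponentially small.

We follow $x$ over three intervals.

*For $0\le\sigma\le m$.* Initially $q$ is exponentially small, because $2/3<2^{-1/2}$. While it remains so, $|\phi_i'|\le2m^{-2}$. Hence $\phi$ moves by $O(1)$ in the $\ell_1$ norm, and $q$ stays exponentially small throughout the interval. It follows that $x_j'=-\rho\sin x_j+O(\eta)$, and therefore $\|x(m)\|\le K\eta$.

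*For $m\le\sigma\le m^3$.* While $\|x\|\le1$, all products $x_j\sin x_j$ and $u_j\sin u_j$ are nonnegative. Thus $\langle x,V_x\rangle\le O(\delta)\|x\|$, which gives $\|x\|\le K\delta$ throughout this interval.

*For $\sigma\ge m^3$.* Let $E=\sum_j\rho_j(1-\cos u_j)$. Then $x'=-\nabla E+O(\delta)$ in the Euclidean norm. For $\|u\|\le1$, $E$ is comparable to $\|u\|^2$, and (C2) gives $\|\nabla E\|\ge\|u\|/16$. Consequently, $E$ decreases whenever $\|u\|$ exceeds a constant multiple of $\delta$ in this region. Thus $\|u\|\le K\delta$ persists.

Let $k_*$ be the first index with $\sigma_{k_*}\ge m^3$. Since $\lambda\ge\gamma\varepsilon$, we have $\mu k_*\le m^3/(\gamma\varepsilon)+1\le t_0$. We have shown that $\|x_{k_*}\|\le K\delta$ and

$$\|\phi_k\|,\ \|Jx_k\|\le K\delta\qquad(k_*\le k\le T). \tag{C6}$$

In this region, $\Pi\ge1/2$ and $\Pi_\rho\ge\pi_0/2$.

**Step 4: Slow motion along the gorge.**

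Let $\zeta=s^2\langle v,\psi\rangle$. The projection of $\psi$ onto $v$ is $\zeta v$. Since $v_1=1$, (C2) gives $|\psi_1-\zeta|\le\|u\|$.

Because $Jv=0$, we have $\langle v,\nabla B_\rho\rangle=\delta\rho\cos\psi_1$. Also $\varepsilon\|v\|_1\le K\gamma^2$. Hence $|\langle v,\nabla_\psi F\rangle|\le1$, and the conditional mean of each increment of $\zeta$ has magnitude at most $\mu s^2$. Its conditional variance is at most

$$s^2r(K\mu^2\gamma^2+\mu\tau)\le\mu s^2.$$

For $\mu k\le t_1$, the accumulated drift and variance are each at most $1/m$. Doob's $L^2$ inequality and (C6) imply that, with probability $1-O(1/m)$, $|\psi_1|\le1$ at all such $k\ge k_*$. At these iterates,

$$\|\nabla f\|\ge s|\langle v,\nabla_\psi f\rangle|\ge s\gamma(\delta/4-K\gamma^2)\ge\gamma\delta s/8\ge\sqrt{\mathcal G}. \tag{C7}$$

Together with Step 1, this handles every $k$ with $\mu k\le t_1$. Since $\mu\le1$, it proves the iteration bound. From now on, assume $\mu T>t_1$, so that $MT\le s^{-5}$ by (C1).

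**Step 5: Relaxation across the gorge.**

Set $\lambda_*=\gamma\omega\pi_0$ and $\hat s=s/\pi_0$. Let $\hat F(z)$ be $F/\lambda_*$ with the $\chi$ terms removed, and put $\Phi=\|\nabla\hat F\|^2$. The derivatives of $\hat F$ of orders one to three are globally bounded by $K$.

In the region (C6), $\nabla^2\hat F$ is within $K\delta$ of a block diagonal matrix whose $\phi$ block is at least $I$ and whose $x$ block is $J^\top\mathrm{diag}(\rho_j)J$. By (C2), its quadratic form is therefore at least $1/10$ on unit vectors orthogonal to $v$. Along the unit vector $sv$, both $|\langle sv,\nabla\hat F\rangle|$ and $\|\nabla^2\hat F\,sv\|$ are at most $K\hat s$. Splitting $\nabla\hat F$ into these two components gives

$$\nabla\hat F^\top\nabla^2\hat F\,\nabla\hat F\ge\Phi/10-K\hat s^2. \tag{C8}$$

In the same region, for every $\Delta$,

$$|D_\Delta|\le K\lambda_*(\sqrt\Phi+c^2+\hat s). \tag{C9}$$

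To see this, note that the $\chi$ terms contribute at most $\varepsilon/\gamma\le\lambda_*\hat s$. If $c\le1/m$, then $\pi_0\ge1/2$, and Taylor's theorem shows that the other terms contribute $\Delta_z\cdot\nabla_zF+O(K\gamma c^2)$. If $c>1/m$, then $\Pi(\phi\pm c\Delta)\le2\Pi(c\Delta)=2\pi_0$, so they contribute at most $K\lambda_*\le Km^2\lambda_*c^2$.

Define

$$A=\hat s^2+\tau/\lambda_*,\qquad R^2=\gamma^{-1/2}A+\gamma^{1/2}c^4,\qquad\Psi=\Phi+R^2.$$

Since $\mu\lambda_*\le2\gamma$, (C9) implies

$$(\mu^2D_\Delta^2+\mu\tau)/\Psi\le K\gamma^{1/2}\mu\lambda_*. \tag{C10}$$

For $Y=z_{k+1}-z_k$, Taylor's theorem and concavity of the logarithm give

$$100m\log\frac{\Psi_{k+1}}{\Psi_k}\le X_k:=100m\,\frac{\nabla\Phi\cdot Y+K\|Y\|^2}{\Psi_k}.$$

Apply Lemma 1, setting $X_k=0$ outside the region (C6). We have $\mathbb E_kY=-\mu\lambda_*\nabla\hat F$ and $\|\nabla\Phi\|\le K\sqrt\Phi$. By (C8), (C10) and (E2), the quantity $\mathbb E_k[X_k+X_k^2e^{|X_k|}]$ is always at most $1$. When $\Phi_k\ge R^2$, it is at most $-5m\mu\lambda_*$.

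Thus, over any run of steps $j,\dots,k-1$ with $j\ge k_*$ on which $\Phi\ge R^2$,

$$\log(\Psi_k/\Psi_j)\le\frac1{10}-\frac{\mu\lambda_*(k-j)}{20}.$$

Also, no single step after $k_*$ increases $\log\Psi$ by more than $0.11$. Since $\Phi\le K$ and $R\ge\varepsilon$, an initial run starting at $k_*$ ends with $\mu(k-k_*)=O(m/\lambda_*)\le t_0$. Afterwards $\Psi\le2e^{0.21}R^2<3R^2$. In particular,

$$\Phi_k\le2R^2\qquad\text{whenever }\mu k\ge t_1/2. \tag{C11}$$

**Step 6: Bias or shot noise prevents stationarity.**

*Case 1: $\gamma c^4\ge A$.* In the region (C6),

$$-\frac{\partial_{y_0}f}{\gamma\Pi}=-\sin y_0+\delta\cos y_0\,(1-\cos u_1)+O(\hat s),$$

$$-\frac{\pi_0\,\partial_{y_0}\hat F}{\rho\,\Pi_\rho}=-\sin y_0+\delta\cos y_0\,(1-\rho^2\cos u_1)+O(\hat s).$$

The main terms differ by $\delta\cos y_0\cos u_1\sin^2c\ge\delta c^2/2$. Therefore

$$\delta c^2/2\le2\|\nabla f\|/\gamma+4\sqrt\Phi+O(\hat s).$$

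In the present case $\hat s\le\gamma^{1/2}c^2$, and (C11) gives $\sqrt\Phi\le2\gamma^{1/4}c^2$. Both are $o(\delta c^2)$. For all $\mu k\ge t_1$, it follows that

$$\|\nabla f(\theta_k)\|\ge\gamma\delta c^2/8\ge\gamma\delta s/8\ge\sqrt{\mathcal G}.$$

*Case 2: $\gamma c^4<A$.* Since $\tau<8\gamma^2\varepsilon$, the quantity $A$ is exponentially small, and hence so is $c$. Consequently $\pi_0\ge1/2$ and $A\le4s^2+2\tau/\gamma$.

If $\tau\le\gamma s^2$, then $c^2\le3s\gamma^{-1/2}$, and the shot budget gives

$$\mu T=MT\,\tau c^2\le3\gamma^{1/2}s^{-2}\le t_1.$$

This contradicts our assumption $\mu T>t_1$. Hence $\tau>\gamma s^2$ and $A\le6\tau/\gamma$.

Equations (C9) and (C11) now give $D_\Delta^2\le K\tau$ whenever $\mu k\ge t_1/2$. Apply Lemma 2(ii) on these steps to the block $y_1,\dots,y_d$, with

$$\kappa=2\gamma,\qquad\vartheta=\tau/(128\gamma).$$

Its hypotheses hold because $|\partial_{y_i}F|\le2\gamma|\sin y_i|$ and $K\tau\le\vartheta/m^4$. For $\mu k\ge t_1$, the average of $\sin^2y_i$ is thus at least $\tau/(256\gamma)\ge s^2/256$. Since $|\partial_{y_i}f|\ge\gamma|\sin y_i|/2$ in the region (C6),

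$$\|\nabla f(\theta_k)\|^2\ge d\gamma^2s^2/1024\ge\mathcal G.$$

Steps 1, 4 and 6 cover all iterates. ∎

## Appendix D: Proof of Corollary 1

For part 1, choose

$$\mu=\frac1{4(3N^2+N)},\qquad c^4=\frac{\alpha\mathcal G}{216N^7},\qquad M=\Big\lceil\frac1{c^2\alpha\mathcal G}\Big\rceil,\qquad T=\Big\lceil\frac{24}{\mu\alpha\mathcal G}\Big\rceil.$$

Then $\tau\le\mu\alpha\mathcal G$, so these gains are admissible and each term of (3) is at most $\alpha\mathcal G/3$. Return a uniformly random iterate.

Part 2 follows from Theorem 2, since $(1-O(1/m))/5>\alpha$ and $N$ is polynomial in $\log(1/\mathcal G)$.

For part 3, the parameter-shift rule states that $\partial_\ell f=[f(\theta+\frac\pi2e_\ell)-f(\theta-\frac\pi2e_\ell)]/2$. One shot per term at each shifted point gives an unbiased gradient estimate with total variance at most $N/2$. Applying the rule twice gives $\|\nabla^2f\|\le N$. For $\mu\le1/N$, summing the descent inequality yields

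$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(\theta_k)\|^2\le\frac4{\mu T}+\frac{\mu N^2}2.$$

Take $\mu=\alpha\mathcal G/N^2$ and $T=\lceil8/(\mu\alpha\mathcal G)\rceil$. The cost is $2NLT$ shots. Comparison with Theorem 2 gives a ratio of at least $\mathcal G^{-1/2}/\mathrm{poly}(m)=2^{\Omega(n)}$. ∎

## Appendix E: Auxiliary Materials

Throughout this appendix, $m$ is large, $T\le2^{3m}$, and $\mathbb E_k$ denotes expectation conditional on the history up to $\theta_k$.

**Lemma 1.** *Let $X_k$ be determined by the history up to $\theta_{k+1}$. With probability at least $1-e^{-7m}$, for all $j\le k\le T$,*

$$\sum_{l=j}^{k-1}X_l\le10m+\sum_{l=j}^{k-1}\mathbb E_l\big[X_l+X_l^2e^{|X_l|}\big].$$

*Proof.* The inequality $e^X\le1+X+X^2e^{|X|}$ shows that, for each $j$, the exponential of the difference between the two sums is a nonnegative supermartingale starting at $1$. It ever exceeds $e^{10m}$ with probability at most $e^{-10m}$. Take a union bound over $j$. ∎

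To apply this lemma, write the SPSA increment on the landscape (4) as $h\Delta$, where $h=-\mu(D_\Delta+\xi)$. Put $\Gamma^2=\mu^2D_\Delta^2+\mu\tau$. Given $\Delta$, Hoeffding's lemma shows that $\mu\xi$ is centered and sub-Gaussian with variance proxy $\mu\tau/2$. Its variance is at least $\mu\tau/4$, because $|f|\le1/2$. Therefore, for $2\le j\le4$,

$$\mathbb E_k[h^2\mid\Delta]\ge\Gamma^2/4,\qquad\mathbb E_k\big[|h|^je^{|h|/\Gamma+h^2/(8\Gamma^2)}\mid\Delta\big]=O(\Gamma^j). \tag{E1}$$

If $\Gamma=0$, then $h=0$ and no estimate is needed. In particular, suppose that $|X|\le\beta|h|+\beta'h^2$, where $\beta\Gamma\le1$ and $\beta'\Gamma^2\le1/8$, and where $\beta,\beta'$ may depend on $\Delta$. Then

$$\mathbb E_k[X^2e^{|X|}\mid\Delta]=O(\beta^2\Gamma^2+\beta'^2\Gamma^4). \tag{E2}$$

**Lemma 2.** *Fix a set $I$ of at least $m^3$ coordinates, numbers $\kappa>0$ and $0<\vartheta\le1/4$, and let $S=|I|^{-1}\sum_{i\in I}\sin^2\theta_i$. Except with exponentially small probability, the following holds for every interval of steps $k_0,\dots,k-1$ on which*

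$$|\partial_iF|\le\kappa|\sin\theta_i|\quad(i\in I),\qquad\max_\Delta\Gamma^2\le\vartheta/m^4.$$

*(i) If $S_{k_0}>\vartheta$, and either $\tau\ge32\kappa\vartheta$ or $\mu(k-k_0)\le1/(8\kappa)$, then $S_k\ge\vartheta/2$.*

*(ii) If $\tau\ge64\kappa\vartheta$ and $\mu(k-k_0)\ge1/\kappa$, then $S_k\ge\vartheta/2$.*

*Proof.* The increment of $S$ is exactly

$$S_{l+1}-S_l=\tfrac12W\sin2h+(1-2S_l)\sin^2h,\qquad W=\frac1{|I|}\sum_{i\in I}\Delta_i\sin2\theta_i.$$

Consider a step at which the hypotheses hold and $S_l\le\vartheta$. Then $|W|\le2\sqrt\vartheta$. Hoeffding's inequality gives $W^2\le200\vartheta/m^2$, except with probability $2e^{-25m}$. Also $\mathbb E_l[Wh]\ge-2\mu\kappa\vartheta$, since $\mathbb E_l[h\Delta]=-\mu\nabla F$. Taylor's theorem and (E1) give

$$\mathbb E_l[S_{l+1}-S_l]\ge-2\mu\kappa\vartheta+(\tfrac12-o(1))\,\mathbb E_lh^2.$$

Let $p=100m/\vartheta$. Set $X_l=-p(S_{l+1}-S_l)$ at such steps, and $X_l=0$ otherwise. Applying (E2) with $\beta=p|W|$ and $\beta'=p$ yields

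$$\mathbb E_l[X_l^2e^{|X_l|}]\le O(p/m)\,\mathbb E_lh^2+e^{-20m}.$$

Since $\mathbb E_lh^2\ge\mu\tau/4$, Lemma 1 shows that, along every run $j,\dots,k-1$ of such steps,

$$S_k-S_j\ge-\vartheta/8+\mu(k-j)(\tau/16-2\kappa\vartheta). \tag{E3}$$

The sub-Gaussian tail bound also gives $|h|\le\sqrt\vartheta/m$ at all steps satisfying the hypotheses, except with exponentially small probability. Since $|\sqrt{S_{l+1}}-\sqrt{S_l}|\le|h|$, a step from above $\vartheta$ lands above $7\vartheta/8$.

If $S_k>\vartheta$, there is nothing to prove. Otherwise, let $j\ge k_0$ be the smallest index with $S_j,\dots,S_k\le\vartheta$. If $j>k_0$, then $S_j\ge7\vartheta/8$, and (E3) gives $S_k\ge\vartheta/2$ under either (i) or (ii). The case $j=k_0$ is excluded in (i). In (ii), it gives $S_k\ge-\vartheta/8+2\vartheta$ by (E3), which contradicts $S_k\le\vartheta$. ∎
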